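\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dto}{\overset{\mathcal D}{\to}}

\title{A short proof of oracle properties for mean and variance estimation\\ in high-dimensional heteroscedastic models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the noise level of a high-dimensional regression depends on the covariates, the variance must be fitted to residuals that are themselves estimated.
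\citet{SK} stated oracle properties for a procedure of this kind in three settings: variance estimation with known mean, variance estimation with estimated mean, and reweighted mean estimation.
We give a short proof that treats all three by one linearization of the score, with no covering arguments and no incoherence condition.
After two corrections of normalization, the first and third statements hold in full, under weaker hypotheses.
The second is false in the stated generality.
Under its original hypotheses we prove it with an explicit plug-in term, and we give a counterexample in which this term is attained.
The term is negligible for Gaussian designs, among others, and all the oracle properties then follow.
\end{abstract}

\section{Introduction}

Penalized regression makes estimation possible when the number of covariates $p$ exceeds the sample size $n$.
With a non-convex penalty such as SCAD \citep{FL01}, some local minimizer often behaves as though the relevant covariates were known.
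This is harder to prove under heteroscedasticity, because the mean and the variance are each fitted using an estimate of the other, computed from the same observations.

We work with the model
\begin{equation}\label{eq:model}
y_i = x_i'\beta^\star + \sigma_i\epsilon_i,\qquad \sigma_i^2=\exp(x_i'\theta^\star),\qquad i=1,\dots,n,
\end{equation}
where the $x_i\in\RR^p$ are deterministic, $p\ge n$, and the $\epsilon_i$ are independent standard normal variables.
The HIPPO procedure of \citet{KS} fits the mean, fits the variance to the residuals, and then refits the mean with weights.
The main result of \citet{SK}, henceforth SK, is that the variance estimate has oracle properties.
They state it first for known $\beta^\star$ and then for estimated $\beta^\star$, and they deduce an oracle property for the refitted mean.
Their proof uses concentration of derivative tensors, three likelihood expansions, a comparison of two likelihoods, differentiation of the weighted least squares map, and five covering arguments.

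This paper makes two contributions.
First, we replace that proof by one estimate for the remainder in the score.
Every quantity of interest is the inner product of the score with one of $O(p)$ deterministic vectors.
To first order, the remainder in such an inner product is linear in the error of the variance parameter.
Its supremum over a ball is therefore the norm of a projection, and no net is needed.
Second, we show that SK's statement for estimated $\beta^\star$ needs a correction, and we give one that is sharp.
Theorem~\ref{thm:unknown} adds nothing to their hypotheses, but its conclusions contain a term $\Delta$, which is zero when the mean is known.
Proposition~\ref{prop:counter} shows that no proof can remove this term.

\subsection{Notation}

The matrix $X$ has rows $x_i'$ and nonzero columns $X_j$.
Subscripts by index sets select coordinates or columns.
We put $T=\supp(\theta^\star)$, $S=\supp(\beta^\star)$, $t=|T|$, $s=|S|$, $\hat\Sigma=X'X/n$ and $L=\log p$.
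The Euclidean norm is $\|\cdot\|$, the coordinate vectors are $\eb_i$, and $\one$ is the vector of ones.
The entrywise product is $a\circ w$, and exponentials of vectors are also entrywise.
Let $V\subset\RR^n$ be the column space of $X_T$, let $P$ be the orthogonal projection onto $V$, and let
\[
h=\max_i P_{ii}=\max_i n^{-1}x_{i,T}'\hat\Sigma_{TT}^{-1}x_{i,T}
\]
be the largest leverage.
We write $Y\lesssim Y'$ if there is a constant $C$ such that, with probability tending to one, $Y\le CY'$ for all values of the free variables at once.

\subsection{Related work}

\textbf{Estimating variances from residuals.}
The log-linear model in fixed dimension is treated by \citet{Har} and \citet{CR}.
\citet{FGH} study the bias that model selection causes in a residual estimate of a constant variance.
The works closest to ours are SK and its precursor \citet{KS}, which assumes a sub-Gaussian design and a stronger signal.
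\citet{ZZ23} and \citet{ZZ26} handle the dependence between stages by cross-fitting, so their results concern different estimators.
We know of no other proof of SK's theorems.

\textbf{Estimation in growing dimension.}
Like SK, we follow \citet{FL01} and \citet{FLv} in fitting on the true support and then checking the first-order conditions.
Localization by convexity is standard \citep{HP}, as is direct expansion of the score equation \citep{Por,Kuc}.
The general inequalities of \citet{Kuc} bound the Euclidean norm of the remainder for a smooth M-estimator.
Here we must also control the score outside the support and the effect of an estimated mean.
For the latter we use the union bound over subspaces familiar from model selection \citep{BM}.
The idea of measuring nuisance error in a fourth-moment norm, used in Corollary~\ref{cor:delta}, appears in \citet{FS}.

\section{Methodology}

We recall the three stages of HIPPO.
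\begin{enumerate}
\item Compute a preliminary estimate $\hat\beta$, for instance by the Lasso of \citet{BCCH}.
\item Obtain $\hat\theta$ as a local minimizer of
\begin{equation}\label{eq:stage2}
\sum_{i=1}^n\Big\{x_i'\theta+(y_i-x_i'\hat\beta)^2e^{-x_i'\theta}\Big\}+4n\sum_{j=1}^p\rho_{\lambda_j^T}(|\theta_j|).
\end{equation}
\item With $\hat\sigma_i^2=\exp(x_i'\hat\theta)$, obtain $\hat\beta_w$ as a local minimizer of
\begin{equation}\label{eq:stage3}
\sum_{i=1}^n\frac{(y_i-x_i'\beta)^2}{\hat\sigma_i^2}+2n\sum_{j=1}^p\rho_{\lambda_j^S}(|\beta_j|).
\end{equation}
\end{enumerate}

\subsection{Properties of the penalty}

We assume that $\rho_\lambda:[0,\infty)\to[0,\infty)$ is continuously differentiable on $(0,\infty)$ and that, for a constant $b>0$,
\begin{equation}\label{eq:pen}
\rho_\lambda(0)=0,\qquad \rho_\lambda'(0+)=\lambda,\qquad \rho_\lambda'(x)=0\ \text{ for } x\ge b\lambda .
\end{equation}
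These requirements are part of SK's conditions (P1)--(P4).
They hold for SCAD and for the minimax concave penalty \citep{Zha}.

\subsection{Scaling of the tuning parameters}

We take
\begin{equation}\label{eq:loadings}
\lambda_j^T=\lambda_T\frac{\|X_j\|}{\sqrt n},\qquad
\lambda_j^S=\lambda_S\frac{\|\diag(\hat\sigma)^{-1}X_j\|}{\sqrt n}.
\end{equation}
This is the first correction of normalization.
SK print $n$ in these denominators, which does not match the tuning ranges in their theorems.
For example, if $\lambda_T\to0$, the threshold $4\lambda_T\|X_j\|$ would be negligible beside the standard deviation $\sqrt2\|X_j\|$ of the score.
With \eqref{eq:loadings}, the ranges below give the penalty levels used in SK's appendix.

\section{Theoretical Guarantees}

We keep SK's notation for rates. All proofs are in the Appendix.

\begin{definition}
We write $f=\tilde O(g)$ if $f/g=o(n^\gamma)$ for every $\gamma>0$, and $f=\tilde o(g)$ if $f/g=O(n^{-\gamma})$ for some $\gamma>0$.
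Replacing $O$ by $O_\PP$ defines $\tilde o_\PP$.
\end{definition}

\subsection{Variance estimation with $\beta^\star$ known}

Each of the following conditions is assumed by SK.
\begin{enumerate}
\item[\bf (A0)] $t=\tilde o(\sqrt n)$, $L=\tilde O(1)$, $\max_i\sigma_i^{-1}=\tilde O(1)$, and $\max_j\|X_j\|_\infty/\|X_j\|=O(L^{-1/2})$.
\item[\bf (A1)] $\max_i\|x_{i,T}\|=O(\sqrt{tL})$.
\item[\bf (A2)] The smallest eigenvalue of $\hat\Sigma_{TT}$ is bounded away from zero, and
\[
\sup_{\|z\|=1}\frac1n\sum_{i=1}^n(x_{i,T}'z)^k=O(1),\qquad k=2,4,6.
\]
\end{enumerate}
The tuning parameter is any sequence with
\begin{equation}\label{eq:tuning}
\sqrt{L/n}=o(\lambda_T),\qquad \lambda_T=o\Big(\min_{j\in T}|\theta_j^\star|\Big).
\end{equation}

\begin{theorem}\label{thm:known}
Let $\hat\beta=\beta^\star$ and assume (A0)--(A2) and \eqref{eq:tuning}.
There is an estimator $\hat\theta$ with $\hat\theta_{T^C}=0$ that is a local minimizer of \eqref{eq:stage2} with probability tending to one and has the following oracle properties.
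For every deterministic sequence $c\in\RR^T$ with $c'\hat\Sigma_{TT}^{-1}c\to v<\infty$,
\begin{equation}\tag{O1}\label{O1}
\sqrt n\,c'(\hat\theta-\theta^\star)_T\dto\Ncal(0,2v).
\end{equation}
Moreover,
\begin{align}
\|X(\hat\theta-\theta^\star)\|_\infty&=O_\PP\big(\sqrt{hL}\big),\tag{O2}\label{O2}\\
\|\hat\theta-\theta^\star\|&=O_\PP\big(\sqrt{t/n}\big).\tag{O3}\label{O3}
\end{align}
\end{theorem}

\begin{remark}
The factor $2$ in \eqref{O1} is the second correction of normalization; SK print $\Ncal(0,v)$.
It is already needed for $X_T=\one$, where the oracle error is $\log(n^{-1}\sum_i\epsilon_i^2)$.
Their version of \eqref{O2} has an additional nonnegative term, which is at most $hL=o(\sqrt{hL})$.
They also assume an upper bound on the $\sigma_i$ and an incoherence bound on $\|X_T'X_j\|/\|X_j\|$.
We need neither.
\end{remark}

\subsection{Variance estimation with $\beta^\star$ unknown}

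Now let $\hat\beta$ be any function of the data that satisfies SK's condition
\begin{equation}\label{eq:stage1}
\hat s:=\|\hat\beta\|_0=\tilde o_\PP(\sqrt n),\qquad \|X(\hat\beta-\beta^\star)\|^2=\tilde o_\PP(\sqrt n).
\end{equation}
Define the standardized error $d\in\RR^n$ and the plug-in term $\Delta$ by
\begin{equation}\label{eq:Delta}
d_i=\frac{x_i'(\hat\beta-\beta^\star)}{\sigma_i},\qquad
N=\|d\|+L\sqrt{\hat s+t+1},\qquad
\Delta=N\max_{0\ne a\in V\cup\{X_1,\dots,X_p\}}\frac{\|a\circ d\|}{\|a\|}.
\end{equation}
Under (A0) and \eqref{eq:stage1} we have $\|d\|\le N=\tilde o_\PP(n^{1/4})$.

\begin{theorem}\label{thm:unknown}
Assume (A0)--(A2), \eqref{eq:tuning} and \eqref{eq:stage1}.
There is an estimator $\hat\theta$ with $\hat\theta_{T^C}=0$ that satisfies \eqref{O3} and the following.
\begin{enumerate}
\item[(a)] For $c$ as in \eqref{O1}, $\sqrt n\,c'(\hat\theta-\theta^\star)_T=G_n+O_\PP(\Delta)+o_\PP(1)$, where $G_n\dto\Ncal(0,2v)$.
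\item[(b)] $\|X(\hat\theta-\theta^\star)\|_\infty\lesssim\sqrt h\,(\sqrt L+\Delta)$.
\item[(c)] If $\Delta=o_\PP(\sqrt n\lambda_T)$, then $\hat\theta$ is a local minimizer of \eqref{eq:stage2} with probability tending to one.
\end{enumerate}
In particular, if $\Delta=o_\PP(1)$, every conclusion of Theorem~\ref{thm:known} holds.
\end{theorem}

SK assert the last conclusion with no condition on $\Delta$.
For a vector $a$ whose entries have equal size, \eqref{eq:stage1} is indeed enough, since then $N\|a\circ d\|/\|a\|=N\|d\|/\sqrt n=\tilde o_\PP(1)$.
It is not enough when the error of stage 1 falls on observations that have large weight in $a$.
Either condition below excludes this.

\begin{corollary}\label{cor:delta}
In Theorem~\ref{thm:unknown}, $\Delta=\tilde o_\PP(1)$ if one of the following holds.
\begin{enumerate}
\item[(i)] $t=\tilde O(1)$ and $\max_j\|X_j\|_\infty/\|X_j\|=\tilde O(n^{-1/2})$.
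\item[(ii)] For some $K=\tilde O(1)$, $\|Xw\|_4\lesssim Kn^{-1/4}\|Xw\|$ for $w\in\{\hat\beta-\beta^\star,\eb_1,\dots,\eb_p\}$.
\end{enumerate}
\end{corollary}

\subsection{Mean estimation by weighted least squares}

Stage 3 uses only the support of $\hat\theta$ and the rate \eqref{O3}.
The estimator of Theorem~\ref{thm:unknown} has both, whatever the size of $\Delta$.
Put $Z=\diag(\sigma)^{-1}X$ and $D=Z'Z/n$.

\begin{theorem}\label{thm:wls}
Assume (A0)--(A2), and let $\hat\theta$ be any estimator that satisfies \eqref{O3} and $\PP\{\hat\theta_{T^C}=0\}\to1$.
Suppose that the eigenvalues of $D_{SS}$ are bounded away from zero and infinity, that $s=\tilde o(\sqrt n)$, and that
\[
\sqrt{L/n}=o(\lambda_S),\qquad \lambda_S=o\Big(\min_{j\in S}|\beta_j^\star|\Big).
\]
There is an estimator $\hat\beta_w$, vanishing outside $S$, that is a local minimizer of \eqref{eq:stage3} with probability tending to one.
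For every deterministic sequence $c\in\RR^S$ with $c'D_{SS}^{-1}c\to v<\infty$, it satisfies
\[
\sqrt n\,c'(\hat\beta_w-\beta^\star)_S\dto\Ncal(0,v).
\]
\end{theorem}

\section{Examples}

We examine $\Delta$ for two designs.

\textbf{Example 1.}
Let the rows of $X$ be independent draws from a centered Gaussian law, independent of $\epsilon$, and let $s=\tilde o(\sqrt n)$.
Then condition (ii) of Corollary~\ref{cor:delta} holds with $K=1$ for every $\hat\beta$ that satisfies \eqref{eq:stage1}; see Section~\ref{sec:exproofs}.
For these designs the oracle properties therefore need no separate condition on $\Delta$.

\textbf{Example 2.}
Let $t\ge8$ run through the powers of two, and put $n=t^6$ and $p=n^2$.
Identify $T=\{1,\dots,t\}$ with the field $\mathbb F_t$, and index the observations by the $n$ polynomials $f$ over $\mathbb F_t$ of degree at most five.
Fix $\chi:\mathbb F_t\to\{-1,1\}$ taking both values equally often, and set
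\[
x_{f,j}=\chi(f(j))\quad(j\in T),\qquad X_j=\one\quad(t<j<p),\qquad X_p=\one+\sqrt t\,(I-P)\eb_1 .
\]
The first $t$ columns are the polynomial construction of six-wise independent variables \citep{Jof}.
Take $\theta_j^\star=1/t$ for $j\in T$.
Since $\eb_1=P\eb_1+(X_p-X_{p-1})/\sqrt t$, for any $\kappa>0$ there is a $(t+2)$-sparse $\beta^\star$ with
\[
X\beta^\star=-\sigma_1\kappa^{1/2}h^{-1/4}\eb_1 .
\]
We use the SCAD penalty and the estimate $\hat\beta=0$.

\begin{proposition}\label{prop:counter}
Let $1\le\kappa=\kappa_n\le n^{1/24}$ and assume \eqref{eq:tuning}.
Example 2 satisfies (A0)--(A2) and \eqref{eq:stage1}, with $\hat\Sigma_{TT}=I$, $X_T'X_j=0$ for $j\notin T$, and $\Delta/\kappa\to1$.
Suppose that $\tilde\theta$ satisfies \eqref{O3} and, with probability tending to one, is a local minimizer of \eqref{eq:stage2} that vanishes outside $T$.
Then, for the unit vector $c=x_{1,T}/\sqrt t$,
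\begin{equation}\label{eq:bias}
\sqrt n\,c'(\tilde\theta-\theta^\star)_T=\frac{x_1'(\tilde\theta-\theta^\star)}{\sqrt h}=G_n+\kappa\,(1+o_\PP(1)),\qquad G_n\dto\Ncal(0,2).
\end{equation}
If $\sqrt n\lambda_T=o(\kappa)$, no such $\tilde\theta$ exists.
\end{proposition}

Thus \eqref{O1} fails already for $\kappa=1$.
For $\kappa=n^{1/24}$ the bound \eqref{O2} fails as well, and with the admissible choice $\lambda_T=L/\sqrt n$ the asserted local minimizer does not exist.
The dependence on $\Delta$ in each of (a), (b) and (c) is therefore needed.
SK's further hypotheses do not help.
In the example the $\sigma_i$ are bounded, every $\|x_{i,T}\|$ equals $\sqrt t$, the third moments of $X_T$ vanish, and the inactive columns are exactly orthogonal to the active ones.\footnote{As printed, the incoherence condition requires $\|X_T'X_j\|/\|X_j\|=\tilde O(n^{-1/4})$ for all $j$. For $j\in T$ this ratio is at least $\|X_j\|$, which has order $\sqrt n$, so the condition can only be meant for $j\notin T$.}

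\section{Discussion}

The oracle properties of HIPPO follow from a bound on the remainder of the score along $O(p)$ fixed directions.
The argument for stage 2 uses (A2) only for $k=2,4$.
This enlarges its scope, because the case $k=6$ forces $t=O(n^{1/3})$; see \eqref{eq:six}.

Example 2 concerns the theorem for a general stage 1 estimate, and its design has repeated columns.
We have not determined whether a restricted eigenvalue condition alone gives the oracle properties when stage 1 is the Lasso, which SK deduce as a corollary of that theorem.
Like theirs, our results assert that a good local minimizer exists, and do not say which one an algorithm finds.

\section{Appendix}

\subsection{Technical Lemmata}

Put $\xi_i=\epsilon_i^2-1$.
For $a$ with nonnegative entries and $\tau>0$, Lemma 1 of \citet{LM} states that each of the events $\{a'\xi>2\|a\|\sqrt\tau+2\|a\|_\infty\tau\}$ and $\{a'\xi<-2\|a\|\sqrt\tau\}$ has probability at most $e^{-\tau}$.
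Splitting a general $a$ into positive and negative parts gives
\begin{equation}\label{eq:LM}
\PP\big\{|a'\xi|>4\|a\|\sqrt\tau+2\|a\|_\infty\tau\big\}\le4e^{-\tau}.
\end{equation}
By \eqref{eq:LM} with $\tau=3L$, the Gaussian tail bound and a union bound,
\begin{equation}\label{eq:union}
|a'\xi|\lesssim\sqrt L\,\|a\|+L\|a\|_\infty,\qquad |a'\epsilon|\lesssim\sqrt L\,\|a\|,
\end{equation}
as $a$ ranges over any deterministic family of $O(p^2)$ vectors.

Fix an orthonormal basis $q_1,\dots,q_t$ of $V$.
For $u\in V$ and $w\in\RR^n$,
\begin{equation}\label{eq:geom}
\|u\|_\infty\le\sqrt h\,\|u\|,\qquad
\|u\|_4\lesssim n^{-1/4}\|u\|,\qquad
\sum_{k=1}^t\|q_k\circ w\|^2=\sum_{i=1}^nP_{ii}w_i^2\le h\|w\|^2.
\end{equation}
The first bound follows from $u_i=(P\eb_i)'u$, and the second from (A2).
Define
\[
B=\{u\in V:\|u\|\le\sqrt{tL}\},\qquad \delta=L^2\sqrt{ht}.
\]
By (A1) and (A2), $h=O(tL/n)$, so $\delta\to0$ by (A0).
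We take $n$ large enough that $\delta\le1\le L$.
For $|x|\le1$ we have $|e^{-x}-1|\le2|x|$ and $|e^{-x}-1+x|\le x^2$.
Since $t=\operatorname{tr}P\le nh$, every $u\in B$ satisfies
\begin{equation}\label{eq:taylor}
\|u\|_\infty\le\delta,\qquad
\|e^{-u}-\one+u\|\le\|u\|_4^2\lesssim\frac{tL}{\sqrt n}\le\frac\delta L .
\end{equation}

The next lemma serves both stage 2 and stage 3.

\begin{lemma}\label{lem:lin}
Let $\Acal\subset\RR^n$ be a deterministic family of $O(p)$ vectors.
Let $\zeta=\xi$, or let $\zeta=(I-Q)\epsilon$ for a deterministic orthogonal projection $Q$.
Then
\[
\big|a'\{\zeta\circ(e^{-u}-\one)\}\big|\lesssim\delta\|a\|,\qquad a\in\Acal,\ u\in B.
\]
\end{lemma}

\begin{proof}
In both cases \eqref{eq:union} gives $|w'\zeta|\lesssim L\|w\|$ for the $O(p^2)$ vectors $w=\eb_i$ and $w=q_k\circ a$.
Hence $\|\zeta\|_\infty\lesssim L$ and, by \eqref{eq:geom},
\[
\|P(a\circ\zeta)\|^2=\sum_k\{(q_k\circ a)'\zeta\}^2\lesssim L^2h\|a\|^2.
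\]
Write $e^{-u}-\one=-Pu+(e^{-u}-\one+u)$.
By \eqref{eq:taylor}, the quantity in the lemma is at most
\[
\|P(a\circ\zeta)\|\,\|u\|+\|a\|\,\|\zeta\|_\infty\|e^{-u}-\one+u\|\lesssim\delta\|a\|.\qedhere
\]
\end{proof}

We also use the familiar first-order criterion \citep[compare][]{FLv}.

\begin{lemma}\label{lem:kkt}
Let $f:\RR^p\to\RR$ be convex and differentiable, let $M>0$, and let $z$ vanish outside a set $J$.
Suppose that $\partial_jf(z)=0$ and $|z_j|>b\lambda_j$ for $j\in J$, and that $|\partial_jf(z)|<M\lambda_j$ for $j\notin J$.
Then $z$ is a local minimizer of $w\mapsto f(w)+M\sum_j\rho_{\lambda_j}(|w_j|)$.
\end{lemma}

\begin{proof}
By convexity, $f(z+w)-f(z)\ge-\sum_{j\notin J}|\partial_jf(z)||w_j|$.
For small $w$ the penalty on $J$ does not change.
By \eqref{eq:pen} and nonnegativity, $\rho_\lambda(x)\ge\int_0^x\rho_\lambda'=(\lambda+o(1))x$ as $x\downarrow0$.
So for small $w$ the penalty on each $j\notin J$ increases by at least $|\partial_jf(z)||w_j|$.
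\end{proof}

\subsection{The Stage 2 Score}

In terms of $u=X(\theta-\theta^\star)$, the first sum in \eqref{eq:stage2} equals, up to a constant, the convex function
\[
F(u)=\sum_{i=1}^n\big\{u_i+(\epsilon_i-d_i)^2e^{-u_i}\big\}.
\]
Its derivative in $\theta_j$ is $X_j'\nabla F(u)$.
Expanding the square gives the identity
\begin{equation}\label{eq:score}
-\nabla F(u)=\xi-u+R(u),
\end{equation}
where
\begin{equation}\label{eq:R}
R(u)=(e^{-u}-\one+u)+\xi\circ(e^{-u}-\one)+d\circ(d-2\epsilon)\circ e^{-u}.
\end{equation}

\begin{lemma}\label{lem:rem}
For any deterministic family $\Acal$ of $O(p)$ vectors,
\[
|a'R(u)|\lesssim\delta\|a\|+N\|a\circ d\|,\qquad a\in\Acal,\ u\in B.
\]
\end{lemma}

\begin{proof}
The first two terms of \eqref{eq:R} contribute $\lesssim\delta\|a\|$, by \eqref{eq:taylor} and Lemma~\ref{lem:lin}.
The third contributes
\[
(a\circ d)'\big\{d\circ e^{-u}-2\epsilon\circ(e^{-u}-\one)\big\}-2(a\circ d)'\epsilon .
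\]
The vector in braces has norm at most $3\|d\|+4\|\epsilon\|_\infty\|u\|\lesssim\|d\|+L\sqrt t\le N$.

It remains to bound $(a\circ d)'\epsilon$.
Recall that $Z=\diag(\sigma)^{-1}X$, so $d=Z\hat\beta-Z\beta^\star$.
For $J\subset\{1,\dots,p\}$, let $\Pi_{a,J}$ be the orthogonal projection onto the span of $a\circ(Z\beta^\star)$ and the vectors $a\circ Z_j$, $j\in J$.
This projection is deterministic, so $\|\Pi_{a,J}\epsilon\|^2$ is chi-squared with at most $|J|+1$ degrees of freedom.
By \eqref{eq:LM} with $\tau=(|J|+2)L$, it exceeds $7(|J|+2)L$ with probability at most $4p^{-|J|-2}$.
The sum of these probabilities over all $a$ and $J$ is at most $4|\Acal|p^{-2}(1+1/p)^p\to0$.
For $J=\supp(\hat\beta)$ the range of $\Pi_{a,J}$ contains $a\circ d$.
Therefore
\[
|(a\circ d)'\epsilon|\le\|a\circ d\|\,\|\Pi_{a,J}\epsilon\|\lesssim\|a\circ d\|\sqrt{(\hat s+2)L}\lesssim N\|a\circ d\|.\qedhere
\]
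\end{proof}

\subsection{Proof of Theorems \ref{thm:known} and \ref{thm:unknown}}

We use \eqref{eq:stage1} only through $N\|d\|=\tilde o_\PP(\sqrt n)$.
Theorem~\ref{thm:known} is thus the case $d=0$, $\Delta=0$, and it needs no sparsity of $\beta^\star$.

Let $\hat u$ minimize $F$ over $B$, taking the minimizer of least norm if there are several.
Define $\hat\theta$ by $\hat\theta_{T^C}=0$ and $X(\hat\theta-\theta^\star)=\hat u$, and write $R=R(\hat u)$.
For $c\in\RR^T$ put $a_c=X_T\hat\Sigma_{TT}^{-1}c/\sqrt n\in V$, so that
\[
a_c'\hat u=\sqrt n\,c'(\hat\theta-\theta^\star)_T,\qquad \|a_c\|^2=c'\hat\Sigma_{TT}^{-1}c .
\]
Let $\Acal$ consist of $a_c$ for the given contrast $c$, together with all the vectors $q_k$, $P\eb_i$, $a_{\eb_j}$ ($j\in T$) and $(I-P)X_j$ ($j\notin T$).
If $t=0$, then $\hat u=0$ and $P=0$, so \eqref{eq:fixed} below is immediate and only the last step is needed.

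\subsubsection{The rate \eqref{O3}}

Since $B$ is convex and contains $0$, optimality gives $\hat u'\nabla F(\hat u)\le0$.
By \eqref{eq:score} this says $\|\hat u\|^2\le\hat u'(\xi+R)$, so $\|\hat u\|\le\|P\xi\|+\|PR\|$.
Now $\EE\|P\xi\|^2=2t$.
Lemma~\ref{lem:rem}, \eqref{eq:geom} and $h=O(tL/n)$ give
\[
\|PR\|^2=\sum_k(q_k'R)^2\lesssim t\delta^2+hN^2\|d\|^2=o_\PP(t).
\]
Thus $\|\hat u\|=O_\PP(\sqrt t)$, which is \eqref{O3} by (A2).

Since $L\to\infty$, with probability tending to one $\hat u$ lies in the interior of $B$ relative to $V$.
Then $P\nabla F(\hat u)=0$, and \eqref{eq:score} splits into
\begin{equation}\label{eq:fixed}
\hat u=P(\xi+R),\qquad -\nabla F(\hat u)=(I-P)(\xi+R).
\end{equation}

\subsubsection{Properties (a) and (b)}

Let $a\in\Acal\cap V$.
The first identity in \eqref{eq:fixed}, Lemma~\ref{lem:rem} and the definition of $\Delta$ give
\begin{equation}\label{eq:expansion}
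|a'\hat u-a'\xi|\lesssim(\delta+\Delta)\|a\|.
\end{equation}
Take $a=a_c$ and $G_n=a_c'\xi$.
This variable has mean zero and variance $2\|a_c\|^2\to2v$, and $\|a_c\|_\infty\le\sqrt h\|a_c\|\to0$.
Lyapunov's theorem, or Chebyshev's inequality if $v=0$, shows that $G_n\dto\Ncal(0,2v)$.
This proves (a).

Next, $L\|a\|_\infty\le L\sqrt h\|a\|\le\delta\|a\|$ for $a\in V$.
So \eqref{eq:union} and \eqref{eq:expansion} yield
\begin{equation}\label{eq:sup}
|a'\hat u|\lesssim(\sqrt L+\Delta)\|a\|,\qquad a\in\Acal\cap V.
\end{equation}
The choice $a=P\eb_i$, for which $a'\hat u=\hat u_i$ and $\|a\|\le\sqrt h$, proves (b).

\subsubsection{$\hat\theta$ is a local minimizer}

Under the hypothesis of (c), $\sqrt L+\Delta=o_\PP(\sqrt n\lambda_T)$.
We check Lemma~\ref{lem:kkt} with $J=T$ and $M=4n$.

For $j\in T$ we have $X_j'\nabla F(\hat u)=0$ by \eqref{eq:fixed}.
Taking $a=a_{\eb_j}$ in \eqref{eq:sup} gives $\|\hat\theta-\theta^\star\|_\infty=o_\PP(\lambda_T)$, and (A2) gives $\max_{j\in T}\lambda_j^T=O(\lambda_T)$.
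By \eqref{eq:tuning}, with probability tending to one $|\hat\theta_j|>b\lambda_j^T$ for all $j\in T$.

For $j\notin T$ put $a=X_j-PX_j$.
Since $PX_j\in V$, (A0), \eqref{eq:Delta} and \eqref{eq:geom} give
\[
\|a\|\le\|X_j\|,\qquad
\|a\|_\infty\le\|X_j\|_\infty+\sqrt h\|X_j\|\lesssim L^{-1/2}\|X_j\|,\qquad
N\|a\circ d\|\le2\Delta\|X_j\|.
\]
The second identity in \eqref{eq:fixed}, together with \eqref{eq:union} and Lemma~\ref{lem:rem}, now shows that
\[
|X_j'\nabla F(\hat u)|=|a'(\xi+R)|\lesssim(\sqrt L+\Delta)\|X_j\|.
\]
As $n\lambda_j^T=\sqrt n\lambda_T\|X_j\|$, this is $o_\PP(n\lambda_j^T)$ uniformly in $j\notin T$.
Lemma~\ref{lem:kkt} proves (c).\qed

\subsection{Proof of Theorem \ref{thm:wls}}

By (A2) with $k=6$, $\|w\|_\infty\le\|w\|_6\lesssim n^{-1/3}\|w\|$ for $w\in V$.
Taking $w=P\eb_i$ gives
\begin{equation}\label{eq:six}
h=O(n^{-2/3}),\qquad t\le nh=O(n^{1/3}),\qquad \delta=\tilde O(n^{-1/6}).
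\end{equation}
In particular $\delta^2\sqrt s\to0$.
By the hypotheses on $\hat\theta$ and (A2), $u=X(\hat\theta-\theta^\star)$ lies in $B$ with probability tending to one.

The first sum in \eqref{eq:stage3} is $\sum_ie^{-u_i}\{\epsilon-Z(\beta-\beta^\star)\}_i^2$.
Let $\hat\beta_w$ minimize it among vectors that vanish outside $S$.
Let $Q$ be the orthogonal projection onto the column space $U$ of $Z_S$.
Write $Z(\hat\beta_w-\beta^\star)=Q\epsilon+m$ with $m\in U$, and put $r=(I-Q)\epsilon$.
The derivative of the sum in $\beta_j$ at $\hat\beta_w$ is $-2Z_j'g$, where
\[
g=e^{-u}\circ(r-m)=r-m+R_w,\qquad R_w=(e^{-u}-\one)\circ(r-m).
\]
The normal equations $Qg=0$ say that $m=QR_w$.
Hence
\begin{equation}\label{eq:fixed3}
Z(\hat\beta_w-\beta^\star)=Q(\epsilon+R_w),\qquad g=(I-Q)(\epsilon+R_w).
\end{equation}

Now put $a_c=Z_SD_{SS}^{-1}c/\sqrt n$.
Let $\Acal$ consist of $a_c$, an orthonormal basis of $U$, and the vectors $a_{\eb_j}$ ($j\in S$) and $(I-Q)Z_j$ ($j\notin S$).
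We have
\[
\|m\|\le\|Q\{r\circ(e^{-u}-\one)\}\|+2\delta\|m\|,
\]
so Lemma~\ref{lem:lin}, applied to the basis with $\zeta=r$, gives $\|m\|\lesssim\delta\sqrt s$.
The same lemma then yields
\begin{equation}\label{eq:rem3}
|a'R_w|\lesssim\delta\|a\|+\delta\|m\|\|a\|\lesssim(\delta+\delta^2\sqrt s)\|a\|=o(1)\|a\|,\qquad a\in\Acal.
\end{equation}
By \eqref{eq:fixed3} and \eqref{eq:rem3}, $\sqrt n\,c'(\hat\beta_w-\beta^\star)_S=a_c'\epsilon+o_\PP(1)$.
Since $a_c'\epsilon\sim\Ncal(0,c'D_{SS}^{-1}c)$, the limit law follows.

The same two displays and \eqref{eq:union}, applied to $a_{\eb_j}$ and $(I-Q)Z_j$, give
\[
\|\hat\beta_w-\beta^\star\|_\infty\lesssim\sqrt{L/n},\qquad |Z_j'g|\lesssim\sqrt L\,\|Z_j\|\quad(j\notin S).
\]
Finally, $\lambda_j^S$ lies within a factor $e^{\delta/2}$ of $\lambda_S\|Z_j\|/\sqrt n$, and $\|Z_j\|^2=nD_{jj}=O(n)$ for $j\in S$.
So with probability tending to one, $|\hat\beta_{w,j}|>b\lambda_j^S$ for all $j\in S$ and $|Z_j'g|<n\lambda_j^S$ for all $j\notin S$.
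Lemma~\ref{lem:kkt} applies with $J=S$ and $M=2n$.\qed

\subsection{Proof of Corollary \ref{cor:delta} and Example 1}\label{sec:exproofs}

Let $a\in V\cup\{X_1,\dots,X_p\}$.
Under (i), $h=\tilde O(1/n)$, so $\|a\circ d\|\le\|a\|_\infty\|d\|\le\tilde O(n^{-1/2})\|a\|\|d\|$.
Under (ii), \eqref{eq:geom} and (A0) give
\[
\|a\circ d\|\le\|a\|_4\|d\|_4\lesssim\tilde O(n^{-1/2})\|a\|\,\|X(\hat\beta-\beta^\star)\|.
\]
Each of $N$, $\|d\|$ and $\|X(\hat\beta-\beta^\star)\|$ is $\tilde o_\PP(n^{1/4})$, so $\Delta=\tilde o_\PP(1)$ in both cases.

For Example 1, let $k=\lfloor\sqrt n/L\rfloor$ and let $\Gamma$ be an $n\times k$ matrix of independent standard normal entries.
The Chevet--Gordon inequalities and Gaussian concentration \citep{Gor,DS} state that, with probability at least $1-2e^{-\tau^2/2}$, every unit vector $z$ satisfies
\[
\|\Gamma z\|_4\le(3n)^{1/4}+\sqrt k+\tau,\qquad \|\Gamma z\|\ge\sqrt n-\sqrt k-\tau .
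\]
Any $k$ columns of $X$ are distributed as $\Gamma A$ for a deterministic matrix $A$.
Take $\tau=2n^{1/4}$ and a union bound over the at most $p^k\le e^{\sqrt n}$ choices of columns.
This gives $\|Xw\|_4\lesssim n^{-1/4}\|Xw\|$ for all $k$-sparse $w$.
Since $\hat s+s\le k$ with probability tending to one, (ii) follows.\qed

\subsection{Proof of Proposition \ref{prop:counter}}

By interpolation, the values of a uniformly random polynomial of degree at most five at any six distinct points are independent and uniform.
The empirical moments of $x_{i,T}'z$ up to order six are therefore those of a sum of independent signs with coefficients $z_j$.
This gives (A2), $\hat\Sigma_{TT}=I$ and $\one\perp V$, so $X_j\perp V$ for $j\notin T$.
Also $\|x_{i,T}\|=\sqrt t$, $P_{ii}=h=t/n$ and $|x_i'\theta^\star|\le1$.
The last column satisfies
\[
\|X_p\|^2=n+2\sqrt t+t(1-h)\sim n,\qquad x_{1,p}=1+\sqrt t\,(1-h),\qquad \|X_p\|_\infty\le1+\sqrt t.
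\]
Conditions (A0) and (A1) follow.
We have $d=d_1\eb_1$ with $d_1^2=\kappa/\sqrt h\in[n^{5/12},n^{11/24}]$, so \eqref{eq:stage1} holds and $N\sim d_1$.
The maximum in \eqref{eq:Delta} is asymptotic to $d_1\sqrt h$, and hence $\Delta\sim\kappa$.

Let $a$ be either of the unit vectors $a_c=P\eb_1/\sqrt h$ and $X_p/\|X_p\|$.
Both have first entry $a_1\sim\sqrt h$.
By \eqref{eq:R}, \eqref{eq:taylor} and Lemma~\ref{lem:lin}, uniformly in $u\in B$,
\begin{equation}\label{eq:attained}
a'R(u)=o_\PP(1)+a_1d_1(d_1-2\epsilon_1)e^{-u_1}=\kappa\,(1+o_\PP(1)).
\end{equation}

Put $\tilde u=X(\tilde\theta-\theta^\star)$.
By \eqref{O3}, $\tilde u\in B$ with probability tending to one.
Both $\sqrt{t/n}$ and $\lambda_T$ are $o(1/t)$, so with probability tending to one the penalty is constant near each $\tilde\theta_j$, $j\in T$.
Local minimality then forces $P\nabla F(\tilde u)=0$.
By \eqref{eq:score}, $a_c'\tilde u=a_c'\xi+a_c'R(\tilde u)$, and \eqref{eq:attained} gives \eqref{eq:bias} with $G_n=a_c'\xi$.

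Finally, take $a=X_p/\|X_p\|$.
Local minimality in the coordinate $\theta_p$ requires $|a'\nabla F(\tilde u)|\le4\sqrt n\lambda_T$.
Since $a\perp V$, \eqref{eq:score} and \eqref{eq:attained} give $-a'\nabla F(\tilde u)=O_\PP(1)+\kappa(1+o_\PP(1))$.
If $\sqrt n\lambda_T=o(\kappa)$, then $\kappa\to\infty$ by \eqref{eq:tuning}, and the two statements contradict each other.\qed

\end{document}
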